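\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\alg}{\mathrm{ALG}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Deterministic Auctions for Divisible Sponsored Search Traffic with Private Utility Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Deterministic Auctions with Private Utility Models}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Advertisers do not share one utility model. Some maximize profit, some maximize value under a return-on-investment constraint, and many have budgets. We study truthful auctions for such a mixed population across a whole search market. There are many queries, traffic is divisible, click-through rates are public, and each advertiser evaluates her total clicks and total payment. She privately holds a concave value function, a budget, and a convex cost of money with slope at most one. This includes the private allowance utilities of Xu, Peng, Xu and Yang. We give a deterministic truthful mechanism whose liquid welfare is within an absolute constant factor of the optimum. The constant is large and has not been optimized. The mechanism works in every convex, downward-closed market in which bidders are substitutes, and it offers each of the $n$ bidders a list of $O(\log n)$ options. We prove that a constant ratio requires $\Omega(\log n)$ options, even on one results page. For allowance bidders, our price lists do not depend on the allowances. In contrast, universally truthful mechanisms whose \emph{allocation} ignores the allowances lose a factor $\Omega(\log n/\log\log n)$.
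\end{abstract}

\section{Introduction}

The right design for an ad auction depends on what its bidders want. VCG is truthful for quasi-linear bidders, whereas the generalized second price auction is truthful for value maximizers~\cite{WCN17}. A platform faces both kinds of bidder and cannot tell them apart.

Lv et al.~\cite{Lv23} gave a truthful $2$-approximation for a results page shared by these two classes. Xu, Peng, Xu and Yang~\cite{XPXY24} interpolated between the classes with an \emph{allowance}, an amount that a bidder can pay without loss of utility. For private allowances they obtained a randomized mechanism with ratio about $62.9$. Both papers sell one page to bidders with linear values and no budgets.

Allowances, budgets and return-on-investment (ROI) targets, however, apply to campaigns, and a campaign spans many queries. Running a truthful auction for each query does not give a truthful mechanism for the campaign, because a bidder can spend her surplus from one query on another. The question behind this line of work is therefore whether one truthful mechanism can serve the whole market, with bounded welfare loss, without knowing the bidders' utility models.

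Earlier mechanisms for larger markets fix the utility model or make part of it public. The clinching auctions of Goel, Mirrokni and Paes Leme~\cite{GMP12,GMP14} handle polymatroids with public spending constraints. Liu, Shen and Wang~\cite{LSW26} allow private budgets and ROI targets, but all their bidders are value maximizers. For quasi-linear bidders with private budgets, Dobzinski and Paes Leme~\cite{DP14} gave deterministic polylogarithmic approximations for one divisible good, and Lu and Xiao~\cite{LX15} gave a randomized constant. Fotakis, Lotidis and Podimata~\cite{FLP19} gave a randomized logarithmic approximation for submodular valuations over many goods. Mixed populations have also been studied through equilibrium analysis~\cite{BCHIL21} and through the revenue of anonymous pricing~\cite{JS26}.

\subsection{Our Contributions}

We answer the question for divisible traffic and public click-through rates (CTRs). A bidder's private type consists of a concave value for clicks, a budget, and a convex cost of money with slope at most one; see~\eqref{eq:utility}. The objective is liquid welfare~\cite{DP14}, which is the social welfare of~\cite{XPXY24} when there are no budgets.

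\begin{itemize}
\item In every convex, downward-closed market in which bidders are substitutes, there is a deterministic truthful mechanism with a constant approximation ratio (Theorem~\ref{thm:main}). No prior or large market assumption is used. This yields a constant ratio for search markets with any number of queries and slots and arbitrary public CTRs (Corollary~\ref{cor:search}). The running time there is polynomial for piecewise-linear types. To our knowledge, no truthful constant approximation was known for mixed bidders in such markets.

\item The mechanism offers each bidder $O(\log n)$ options. Any mechanism with a constant ratio needs $\Omega(\log n)$ options, even on a single page (Theorem~\ref{thm:lower}).

\item We determine in which sense an auction can ignore allowances. Our \emph{price lists} do not depend on them. If the \emph{allocation} of a universally truthful mechanism does not depend on them, then its ratio is $\Omega(\log n/\log\log n)$ (Theorem~\ref{thm:lower}). The allowance independence asserted in~\cite[Theorem~2]{XPXY24} must therefore be read as a statement about prices. Indeed, in that mechanism each bidder picks her favorite slot, and this choice depends on her allowance.
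\end{itemize}

Our constant is about $1.2\cdot10^4$, and our proof needs divisibility. We do not improve the ratio of~\cite{XPXY24} for a single page of indivisible slots.

We use several known ideas. Lists of rising unit prices appear in~\cite{DP14}. Bounding a bidder's choice by that of a quasi-linear bidder is in the spirit of~\cite{WCN16}. Our first pass resembles greedy allocation with free disposal~\cite{FKMSZ05,FKMMP09}. The substitutes condition says that optimal welfare is a submodular norm~\cite{PRS23}. The new ingredients are a smoothing of externality prices that makes different utility models choose similar quantities, and a two-pass construction that makes these choices jointly feasible.

\subsection{Paper Organization}

Section~\ref{sec:pre} defines the model. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:main} presents the mechanism and its analysis, and Section~\ref{sec:search} applies it to search markets. Section~\ref{sec:con} lists open problems.

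\section{Preliminaries}\label{sec:pre}

There are $n\ge2$ bidders. A \emph{market} is a public set $X\subseteq\R_+^n$ of achievable click vectors. It is compact, convex and downward closed, and each bidder receives positive clicks in some point of $X$. For $\beta\in\R_+^n$ let $\Phi_X(\beta)=\max_{x\in X}\beta\cdot x$. We write $\vee$ and $\wedge$ for the pointwise maximum and minimum.

\begin{definition}
Bidders are \emph{substitutes} in $X$ if, for all $\beta,\beta'\in\R^n_+$,
\[
\Phi_X(\beta\vee\beta')+\Phi_X(\beta\wedge\beta')\le\Phi_X(\beta)+\Phi_X(\beta').
\]
\end{definition}

Informally, raising one bidder's value never increases another bidder's efficient allocation. Position auctions with quality scores have this property (Section~\ref{sec:search}).

\paragraph{Private Utility Model.}
The type of bidder $i$ has three parts:
\begin{itemize}
\item a concave, strictly increasing value function $v_i$ with $v_i(0)=0$;
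\item a budget $B_i\in(0,\infty]$;
\item a convex, nondecreasing, $1$-Lipschitz cost of money $c_i$ with $c_i(0)=0$.
\end{itemize}
Her willingness to pay for $x$ clicks is $w_i(x)=\min\{v_i(x),B_i\}$. Her utility for $x$ clicks and a payment $p\ge0$ is
\begin{equation}\label{eq:utility}
u_i(x,p)=\begin{cases}v_i(x)-c_i(p)&\text{if }p\le w_i(x),\\-\infty&\text{otherwise.}\end{cases}
\end{equation}

Quasi-linear bidders have $c_i(p)=p$, and value maximizers have $c_i=0$. The \emph{allowance bidders} of~\cite{XPXY24} have linear $v_i$, no budget, and $c_i(p)=(p-\gamma_i)^+$ with $\gamma_i\in[0,\infty]$. A bidder with value $V$ and ROI constraint $V(x)\ge Rp$, where $R\ge1$, is captured by dividing her utility by $R$.

The \emph{liquid welfare} of $x$ is $\sum_iw_i(x_i)$, and $\opt$ is its maximum over $X$. A mechanism is a $\rho$-approximation if its (expected) liquid welfare $\alg$ is at least $\opt/\rho$ on every instance.

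\begin{definition}
A deterministic mechanism is \emph{truthful} if, whatever the others report, a bidder maximizes her utility by reporting her type, and this utility is nonnegative. A \emph{universally truthful} mechanism is a distribution over deterministic truthful mechanisms.
\end{definition}

\section{Allowance-Independent Allocation}\label{sec:lower}

We begin with the negative result, which explains the form of our mechanism. Here all bidders are allowance bidders, and we identify $v_i$ with the value per click. There is one page with slot CTRs $\alpha_1\ge\dots\ge\alpha_n$, and each bidder occupies at most one slot. The arguments apply both to integral assignments and to their downward-closed convex hull.

A deterministic mechanism has \emph{at most $M$ options} if the following holds for every $i$. When the other reports and $\gamma_i$ are fixed and $v_i$ varies outside a finite set, $x_i$ takes at most $M$ positive values. Let $H_n=\sum_{j\le n}1/j$.

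\begin{theorem}\label{thm:lower}
Let $\Lambda=H_n/M>e$. There is a page with $n$ slots and $n$ bidders on which every distribution over mechanisms with at most $M$ options has ratio at least $\Lambda/(e\ln\Lambda)$. The bound with $M=1$ applies to every distribution over deterministic truthful mechanisms whose allocation does not depend on the reported allowances.
\end{theorem}

\begin{lemma}\label{lem:one}
A deterministic truthful mechanism whose allocation does not depend on the reported allowances has at most one option.
\end{lemma}

\begin{proof}
Fix a bidder and the other reports. Let $x(v)$ be her allocation, and let $p(v)$ be her payment when she reports value $v$ and allowance $0$. Nonnegative utility gives $p(v)\le vx(v)$. A bidder with value $v$ and infinite allowance must not gain by reporting $(v',0)$, so
\begin{equation}\label{eq:vm}
x(v')>x(v)\ \Longrightarrow\ p(v')>v\,x(v').
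\end{equation}
In particular, $x$ is nondecreasing.

Suppose that $x(v_0)>0$ and that $x(v_1)<x(v_2)$ for some $v_0<v_1<v_2$. By bisection, $[v_1,v_2]$ contains arbitrarily close points $v<v'$ with $x(v)<x(v')$. By~\eqref{eq:vm}, the type $(v',0)$ has utility less than $(v'-v)\alpha_1$. By reporting $(v_0,0)$ she gets at least $(v_1-v_0)x(v_0)$, which is larger once $v'-v$ is small. This contradicts truthfulness. Hence $x$ is constant to the right of every point at which it is positive. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Let $\delta=1/\ln\Lambda<1$ and $\alpha_j=j^{-\delta}$. Set all allowances to $0$. Draw $v_i=U_i^{\delta-1}$, where the $U_i$ are independent and uniform on $(0,1)$. The $j$-th smallest $U_i$ has mean $j/(n+1)$, so Jensen's inequality gives
\[
\E[\opt]\ge\sum_{j}j^{-\delta}\Big(\frac{n+1}{j}\Big)^{1-\delta}\ge n^{1-\delta}H_n .
\]
Every assignment satisfies $\sum_ix_i^{1/\delta}\le H_n$. By convexity, so does every point of the downward-closed convex hull.

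Condition on the mechanism's coins and on $v_{-i}$. Suppose that $x_i$ takes the positive values $z_1,z_2,\dots$ with probabilities $\xi_1,\xi_2,\dots$; there are at most $M$ of them. The integral of $v_i$ over an event of probability $\xi$ is at most $\int_0^\xi u^{\delta-1}du=\xi^\delta/\delta$. By H\"older's inequality, the conditional expectations satisfy
\[
\E[v_ix_i]\le\frac1\delta\sum_t\big(z_t^{1/\delta}\xi_t\big)^\delta\le\frac{M^{1-\delta}}\delta\,\E\big[x_i^{1/\delta}\big]^\delta .
\]
Remove the conditioning and sum over $i$, using the concavity of $z\mapsto z^\delta$ in both steps. This gives $\E[\alg]\le(nM)^{1-\delta}H_n^\delta/\delta$. The ratio is thus at least $\delta\Lambda^{1-\delta}=\Lambda/(e\ln\Lambda)$. The last claim follows from Lemma~\ref{lem:one}. \qed
\end{proof}

\section{Private Utility Models}\label{sec:main}

This section proves our main result.

\begin{theorem}\label{thm:main}
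Let $X$ be a market in which bidders are substitutes. For bidders with utilities~\eqref{eq:utility}, Algorithm~\ref{alg:main} is deterministic and truthful, outputs a point of $X$, and is an $11466$-approximation. Each bidder receives her favorite entry of a price list with $\lceil\log_3n\rceil+1$ entries. If all bidders are allowance bidders, the lists do not depend on the allowances.
\end{theorem}

A quasi-linear bidder moves up a price list while the \emph{marginal} price is below her value. A value maximizer moves up while the \emph{average} price is below her value. They can therefore choose very different quantities, and supply reserved for one may be wasted on the other. Smoothing the list brings their choices together. But the right smoothing for bidder $i$ depends on what the others take. That depends on their lists, which in turn depend on the report of $i$.

We break this cycle with two passes. The first pass smooths each list using earlier bidders only, and it may overbook the market heavily. The second pass raises some prices, using a weakened copy of the later bidders. We show that this reduces the overbooking to a constant factor and preserves a constant fraction of the welfare.

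\subsection{Demand Curves and Externalities}

We work in the scaled market $Y=X/49$. Let $\bar y_i=\max_{y\in Y}y_i$ and $T=\lceil\log_3n\rceil$. The \emph{tiers} of bidder $i$ are the quantities
\[
Q_{i,t}=3^{t-T}\bar y_i\qquad(t=0,\dots,T).
\]
Put $Q_{i,-1}=0$ and $I_{i,t}=(Q_{i,t-1},Q_{i,t}]$. The vector $(Q_{i,0})_i$ lies in $Y$, since it is dominated by $(\bar y_i/n)_i$, an average of points of $Y$. We drop the index $i$ when discussing one bidder.

Let $m_t$ be the largest $b\ge0$ such that
\begin{equation}\label{eq:demand}
bQ_t\le w(Q_t)\qquad\text{and}\qquad c(bQ_t)-c(bQ_{t-1})\le v(Q_t)-v(Q_{t-1}).
\end{equation}
Both left-hand sides are continuous and nondecreasing in $b$, so~\eqref{eq:demand} holds exactly for $b\in[0,m_t]$. The bidder's \emph{demand curve} is the function $m$ on $(0,\bar y]$ that equals $m_t$ on $I_t$. For an allowance bidder, $m$ is constantly her value per click.

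\begin{lemma}\label{lem:demand}
The demand curve has the following properties.
\begin{enumerate}
\item[(a)] $m_0\ge\dots\ge m_T>0$, and $w(Q_t)-w(Q_{t-1})\le m_t|I_t|$.
\item[(b)] $\int_{\lambda z}^zm\le w(z)\ln(1/\lambda)$ for $0<\lambda<1$ and $0\le z\le\bar y$.
\end{enumerate}
Now suppose that each tier $t$ is offered for $b_tQ_t$, where $0=b_0\le\dots\le b_T$.
\begin{enumerate}
\item[(c)] If $s$ is a favorite tier, then $b_s\le m_s$.
\item[(d)] Let $s<\ell$ and $b_\ell\le b\le m_\ell$. If $(b-b_\ell)Q_\ell\ge(b-b_s)Q_s$, then the bidder weakly prefers tier $\ell$ to tier $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $w(z)/z$ is nonincreasing, and $v(z)-c(bz)$ is concave. Hence~\eqref{eq:demand} for $t+1$ implies~\eqref{eq:demand} for $t$. Since $c$ is $1$-Lipschitz, \eqref{eq:demand} holds for
\[
b=\min\big\{w(Q_t)/Q_t,\ (v(Q_t)-v(Q_{t-1}))/|I_t|\big\}.
\]
This number is positive and at least $(w(Q_t)-w(Q_{t-1}))/|I_t|$.

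(b) For $y\in I_t$ with $y\le z$ we have $m(y)\le w(Q_t)/Q_t\le w(y)/y\le w(z)/y$. Integrate over $y$.

(c) Assume $s\ge1$. Tier $0$ is free, so the favorite tier has finite utility and $b_sQ_s\le w(Q_s)$. Then tier $s-1$ is affordable too, and
\[
v(Q_s)-c(b_sQ_s)\ge v(Q_{s-1})-c(b_{s-1}Q_{s-1})\ge v(Q_{s-1})-c(b_sQ_{s-1}).
\]
So $b_s$ satisfies~\eqref{eq:demand}.

(d) Tier $\ell$ is affordable because $b_\ell\le m_\ell$. Extend $c$ by zero to negative arguments; it stays convex and nondecreasing. With $\sigma=(b-b_\ell)Q_\ell\ge0$,
\begin{align*}
c(b_\ell Q_\ell)-c(b_sQ_s)&\le c(bQ_\ell-\sigma)-c(bQ_s-\sigma)\\
&\le c(bQ_\ell)-c(bQ_s)\le v(Q_\ell)-v(Q_s).
\end{align*}
The last step sums~\eqref{eq:demand} over the tiers $s+1,\dots,\ell$. \qed
\end{proof}

A \emph{curve} for bidder $i$ is any nonnegative, nonincreasing step function on $(0,\bar y_i]$. Integrals without limits are taken over this interval. For a profile $\mu$ of curves, define
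\begin{align*}
W(\mu)&=\max_{y\in Y}\sum_k\int_0^{y_k}\mu_k,\\
E_i(z;\mu_{-i})&=W(0,\mu_{-i})-\max_{y\in Y,\ y_i=z}\ \sum_{k\ne i}\int_0^{y_k}\mu_k .
\end{align*}
Thus $E_i$ is the externality of giving $z$ clicks to $i$. On $[0,\bar y_i]$ it is convex, continuous and nondecreasing, and it vanishes at $0$. Let $\eta(\cdot\,;\mu_{-i})$ be its left derivative. Since $\mu_i-\eta$ is nonincreasing,
\begin{equation}\label{eq:gain}
W(\mu)-W(0,\mu_{-i})=\max_z\Big\{\int_0^z\mu_i-E_i(z;\mu_{-i})\Big\}=\int\big(\mu_i-\eta(\cdot\,;\mu_{-i})\big)^+ .
\end{equation}
The next lemma is our only use of the substitutes condition.

\begin{lemma}\label{lem:mono}
If $\mu_{-i}\le\mu'_{-i}$, then $\eta(\cdot\,;\mu_{-i})\le\eta(\cdot\,;\mu'_{-i})$ almost everywhere.
\end{lemma}

\begin{proof}
We first show that $W$ is submodular, by the partial minimization argument of Topkis~\cite{Topkis78}. We have $\int_0^{y_k}\mu_k=\min_{\beta_k\ge0}\{\beta_ky_k+\int(\mu_k-\beta_k)^+\}$. The minimax theorem then gives
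\[
W(\mu)=\min_{\beta\ge0}\Big\{\Phi_Y(\beta)+\sum_k\int(\mu_k-\beta_k)^+\Big\}.
\]
Let $\beta$ and $\beta'$ be minimizers for profiles $\mu$ and $\nu$. Use $\beta\vee\beta'$ to bound $W(\mu\vee\nu)$, and $\beta\wedge\beta'$ to bound $W(\mu\wedge\nu)$. The function $\Phi_Y$ is submodular, and so is $(a,b)\mapsto(a-b)^+$. Hence $W(\mu\vee\nu)+W(\mu\wedge\nu)\le W(\mu)+W(\nu)$.

Let $\eta$ and $\eta'$ be the two derivatives in the statement, and fix $a<b$. Raise the curve of $i$ from $\Gamma\one_{(0,a]}$ to $\Gamma\one_{(0,b]}$. By submodularity, this gains at least as much against $\mu_{-i}$ as against $\mu'_{-i}$. By~\eqref{eq:gain}, $\int_a^b\min\{\eta,\Gamma\}\le\int_a^b\min\{\eta',\Gamma\}$. Letting $\Gamma\to\infty$ gives $\int_a^b\eta\le\int_a^b\eta'$ for all $a<b$. \qed
\end{proof}

\subsection{The Mechanism}

\begin{algorithm}[tb]
\caption{\; Two-Pass Tiered Auction}\label{alg:main}
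\begin{algorithmic}[1]
\STATE \textbf{Input:} market $X$ and reported types.
\STATE Set $Y\leftarrow X/49$ and $\epsilon\leftarrow2^{-12}$. Compute the tiers and the demand curves $m_i$.
\STATE /* First pass: smoothed prices and reservations */
\FOR{$i=1,\dots,n$}
\STATE $\eta_i\leftarrow\eta(\cdot\,;\hat m_1,\dots,\hat m_{i-1},0,\dots,0)$. Let $r_{i,t}$ be its mean on $I_{i,t}$.
\STATE $g_{i,0}\leftarrow0$, and $g_{i,t}\leftarrow\frac12g_{i,t-1}+6r_{i,t}$ for $t=1,\dots,T$.
\STATE $t_i\leftarrow\max\{t:g_{i,t}\le m_{i,t}\}$ and $\tau_i\leftarrow\min\{t_i+1,T\}$.
\STATE Define the reservation $\hat m_i\leftarrow m_i\cdot\one_{(0,Q_{i,\tau_i}]}$.
\ENDFOR
\STATE /* Second pass: final prices and choices */
\FOR{$i=1,\dots,n$}
\STATE $\eta'_i\leftarrow\eta(\cdot\,;\hat m_1,\dots,\hat m_{i-1},\epsilon m_{i+1},\dots,\epsilon m_n)$. Let $h_{i,t}$ be its mean on $I_{i,t}$.
\STATE $b_{i,0}\leftarrow0$, and $b_{i,t}\leftarrow\max\{g_{i,t},2h_{i,t}\}$ for $t=1,\dots,T$.
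\STATE Let $s_i$ be the largest $t$ that maximizes $u_i(Q_{i,t},\,b_{i,t}Q_{i,t})$.
\STATE $x_i\leftarrow Q_{i,s_i}$ and $p_i\leftarrow b_{i,s_i}Q_{i,s_i}$.
\ENDFOR
\STATE \textbf{return} $(x,p)$.
\end{algorithmic}
\end{algorithm}

The mechanism is stated in Algorithm~\ref{alg:main}. The means $r_t$ and $h_t$ are nonnegative and nondecreasing in $t$. Put $\Delta_t=g_t-g_{t-1}$. Then $\Delta_1\ge0$, and $\Delta_t=\frac12\Delta_{t-1}+6(r_t-r_{t-1})$ for $t\ge2$. By induction,
\begin{equation}\label{eq:ramp}
6r_t\le g_t\le12r_t\quad(t\ge1),\qquad \Delta_t\ge\tfrac12\Delta_{t-1}\ge0\quad(t\ge2).
\end{equation}
So price increments at most halve from one tier to the next, while quantities triple. This is the smoothing that we need.

The unit prices $b_t$ are nondecreasing, so Lemma~\ref{lem:demand}(c) gives
\begin{equation}\label{eq:chosen}
b_{i,s_i}\le m_{i,s_i},\qquad\text{and hence}\qquad s_i\le t_i\le\tau_i .
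\end{equation}

\begin{lemma}\label{lem:feasible}
The output $x$ lies in $X$.
\end{lemma}

\begin{proof}
Since $X$ is closed, convex and downward closed, it suffices to show $\beta\cdot x\le49\,\Phi_Y(\beta)$ for every $\beta\ge0$. Bidders with $s_i=0$ contribute at most $\Phi_Y(\beta)$ in total. Let $S$ be the set of bidders with $s_i\ge1$ and $\beta_i>0$.

For $i\in S$, put $a_i=m_{i,s_i}>0$ and $\kappa_i=a_i\one_{(0,x_i]}$. By~\eqref{eq:chosen}, $\kappa_i\le\hat m_i\le m_i$ and
\[
\int_0^{x_i}\eta'_i\le h_{i,s_i}x_i\le\tfrac12a_ix_i .
\]
Together with~\eqref{eq:gain} and Lemma~\ref{lem:mono}, this shows that
\begin{equation}\label{eq:insert}
W(\kappa_i,\mu_{-i})-W(0,\mu_{-i})\ge\tfrac12a_ix_i
\quad\text{whenever }\mu_{-i}\le(\hat m_{<i},\epsilon m_{>i}).
\end{equation}

Let $\ell_i$ be the integer with $2^{\ell_i-1}a_i<\beta_i\le2^{\ell_i}a_i$. Split $S$ into $12$ classes according to $\ell_i\bmod12$, and fix one class. Start from the zero profile. Insert the curves $2^{\ell_i}\kappa_i$ of this class in increasing order of $\ell_i$, breaking ties by increasing $i$.

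Consider the insertion of $i$, and divide all curves by $2^{\ell_i}$. A previously inserted bidder $k$ is of one of two kinds:
\begin{itemize}
\item $\ell_k=\ell_i$ and $k<i$. Her scaled curve is $\kappa_k\le\hat m_k$.
\item $\ell_k\le\ell_i-12$. Her scaled curve is at most $\epsilon\kappa_k\le\hat m_k\wedge\epsilon m_k$.
\end{itemize}
Thus~\eqref{eq:insert} applies to the scaled curves. Since $W$ is homogeneous, the insertion raises $W$ by at least $2^{\ell_i}a_ix_i/2\ge\beta_ix_i/2$.

In the final profile, the curve of each bidder $i$ is at most $2\beta_i$. So $W$ ends at no more than $2\Phi_Y(\beta)$, and the class contributes at most $4\Phi_Y(\beta)$ to $\beta\cdot x$. The total is at most $(1+12\cdot4)\Phi_Y(\beta)$. \qed
\end{proof}

\subsection{Approximation Ratio}

Define
\[
\opt_Y=\max_{y\in Y}\sum_iw_i(y_i),\qquad P=\sum_iw_i(Q_{i,\tau_i}).
\]
By concavity, $\opt\le49\,\opt_Y$. Let $\hat y\in Y$ attain $W(\hat m)$. By downward closure we may assume $\hat y_i\le Q_{i,\tau_i}$. Lemma~\ref{lem:demand}(b) then gives, for $0<\delta<1$,
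\begin{equation}\label{eq:shrink}
\sum_i\int_0^{(1-\delta)\hat y_i}\hat m_i\ \ge\ W(\hat m)-P\ln\frac1{1-\delta}.
\end{equation}
Inserting the reservations in the order $1,\dots,n$ and using~\eqref{eq:gain}, we also have
\begin{equation}\label{eq:telescope}
W(\hat m)=\sum_i\int(\hat m_i-\eta_i)^+ .
\end{equation}
We first show that the reservations are valuable.

\begin{lemma}\label{lem:reserve}
$\opt_Y\le13P$.
\end{lemma}

\begin{proof}
Let $\pi_i=m_{i,\tau_i}/12$ and $\mu_i=\hat m_i\vee\pi_i$. The curves $\mu_i$ and $\hat m_i$ agree on $(0,Q_{i,\tau_i}]$. If $\tau_i<T$, then $\tau_i=t_i+1$, so $m_{i,\tau_i}<g_{i,\tau_i}\le12r_{i,\tau_i}$. In that case $\pi_i\le\eta_i$ beyond $Q_{i,\tau_i}$. In all cases, $(\mu_i-\eta_i)^+=(\hat m_i-\eta_i)^+$.

Insert the curves $\mu_i$ in the order $1,\dots,n$. Since $\mu\ge\hat m$, Lemma~\ref{lem:mono} and~\eqref{eq:telescope} give
\[
W(\mu)\le\sum_i\int(\mu_i-\eta_i)^+=W(\hat m).
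\]
Let $y\in Y$ attain $\opt_Y$. Evaluate $\mu$ at $(1-\delta)\hat y+\delta y$ and use~\eqref{eq:shrink}:
\[
W(\mu)\ge W(\hat m)-P\ln\frac1{1-\delta}+\delta\sum_i\pi_iy_i .
\]
Combining the two bounds and letting $\delta\to0$ gives $\sum_i\pi_iy_i\le P$. Finally, concavity and Lemma~\ref{lem:demand}(a) give $w_i(y_i)\le w_i(Q_{i,\tau_i})+12\pi_iy_i$. Sum over $i$. \qed
\end{proof}

We measure the effect of the second pass on bidder $i$ by
\[
D_i=\int\big[(\hat m_i-\eta_i)^+-(\hat m_i-\eta'_i)^+\big].
\]
By Lemma~\ref{lem:mono}, the integrand is nonnegative almost everywhere. The total effect is small.

\begin{lemma}\label{lem:damage}
$\sum_iD_i\le P/36$.
\end{lemma}

\begin{proof}
Let $\nu_i$ be the curve obtained by merging the steps of $\hat m_i$ and $\epsilon m_i$ in decreasing order of height, restricted to $(0,\bar y_i]$. Then $\nu_i\ge\hat m_i$ and
\[
\int_0^z\nu_i=\max_{a,b\ge0,\ a+b=z}\Big\{\int_0^a\hat m_i+\int_0^b\epsilon m_i\Big\}.
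\]
Start from the profile $\epsilon m$, and replace $\epsilon m_i$ by $\nu_i$ for $i=1,\dots,n$. At step $i$, let $E$ be the externality against $(\nu_{<i},\epsilon m_{>i})$. It is convex with $E(0)=0$, so $E(a+b)\ge E(a)+E(b)$. By~\eqref{eq:gain}, the step raises $W$ by at most
\[
\max_a\Big\{\int_0^a\hat m_i-E(a)\Big\}\le\int(\hat m_i-\eta_i')^+,
\]
where the inequality uses Lemma~\ref{lem:mono}. Summing over $i$ and using~\eqref{eq:telescope},
\[
\sum_iD_i\le W(\hat m)+W(\epsilon m)-W(\nu).
\]

Let $\check y\in Y$ attain $W(\epsilon m)$. Evaluate $\nu$ at $(1-\delta)\hat y+\delta\check y$, splitting each coordinate into $a=(1-\delta)\hat y_i$ and $b=\delta\check y_i$. By~\eqref{eq:shrink} and Lemma~\ref{lem:demand}(b),
\[
W(\nu)\ge W(\hat m)-P\ln\frac1{1-\delta}+W(\epsilon m)-\epsilon\,\opt_Y\ln\frac1\delta .
\]
Take $\delta=1/72$ and apply Lemma~\ref{lem:reserve}. Then
\[
\sum_iD_i\le\Big(\ln\frac{72}{71}+\frac{13\ln72}{4096}\Big)P\le0.0276\,P\le\frac P{36}. \tag*{\qed}
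\]
\end{proof}

It remains to show that a bidder chooses nearly all of her reservation unless the second pass affects her substantially. This is where the smoothing is used.

\begin{lemma}\label{lem:choice}
For every bidder $i$, $w_i(Q_{i,\tau_i})\le9w_i(x_i)+18D_i$.
\end{lemma}

\begin{proof}
Drop the index $i$, and write $s=s_i$ and $t=t_i$. Fix a tier $j$ with $s+2\le j\le t$, and let $\ell=j-1$. Note that $g_j\le g_t\le m_t\le m_j\le m_\ell$.

We claim that $h_\ell>m_j/3$. Suppose not, and distinguish two cases.
\begin{itemize}
\item[(1)] $b_\ell=2h_\ell$. Take $b=m_j$. Then
\[
(b-b_\ell)Q_\ell\ge bQ_\ell/3\ge(b-b_s)Q_s .
\]
\item[(2)] $b_\ell=g_\ell$. Take $b=g_j$ and put $d=\ell-s\ge1$. By~\eqref{eq:ramp},
\[
b-b_s\le g_j-g_s\le(2^{d+1}-1)\Delta_j\le3^d\Delta_j .
\]
Hence $(b-b_s)Q_s\le\Delta_jQ_\ell=(b-b_\ell)Q_\ell$.
\end{itemize}
In both cases $b_\ell\le b\le m_\ell$. By Lemma~\ref{lem:demand}(d), the bidder weakly prefers tier $\ell$ to tier $s$. This contradicts the choice of $s$ as her largest favorite tier, and proves the claim.

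On $I_j$ we therefore have $\hat m=m_j$ and $\eta'\ge h_\ell>m_j/3$. The mean of $\eta$ on $I_j$ is $r_j\le g_j/6\le m_j/6$. So $I_j$ contributes to $D$ at least
\[
\Big(\frac56-\frac23\Big)m_j|I_j|\ge\frac16\big(w(Q_j)-w(Q_{j-1})\big),
\]
by Lemma~\ref{lem:demand}(a). If $t\ge s+2$, summing over $j$ gives
\[
w(Q_t)\le w(Q_{s+1})+6D\le3w(Q_s)+6D .
\]
If $t\le s+1$, then $w(Q_t)\le3w(Q_s)$ by concavity. Finally, $w(Q_\tau)\le3w(Q_t)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
The reservation $\hat m_k$ depends only on the reports of bidders $1,\dots,k$. The list of bidder $i$ is computed from $\hat m_k$ for $k<i$ and from $m_k$ for $k>i$, so it does not depend on her own report. She receives her favorite entry, and tier $0$ is free. The mechanism is therefore truthful.

The lists depend on the reports only through the demand curves. For allowance bidders, these curves do not depend on the allowances. Feasibility is Lemma~\ref{lem:feasible}.

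Lemmas~\ref{lem:damage} and~\ref{lem:choice} give $P\le9\,\alg+P/2$, that is, $P\le18\,\alg$. By Lemma~\ref{lem:reserve},
\[
\opt\le49\,\opt_Y\le49\cdot13\cdot18\,\alg=11466\,\alg. \tag*{\qed}
\]
\end{proof}

\section{Markets with Many Queries}\label{sec:search}

In a \emph{search market}, each query $q$ has a traffic volume $N_q$ and a set of slots. Bidder $i$ has a public CTR $\alpha_{iqj}\ge0$ in slot $j$ of query $q$. Each page view displays a matching of bidders to slots, and the traffic of a query may be split among matchings in any proportions. The market $X$ is the set of resulting click totals.

The CTRs are \emph{separable} if $\alpha_{iqj}=a_{iq}\alpha_{qj}$, where $\alpha_{q1}\ge\alpha_{q2}\ge\cdots$. This is the usual position auction with quality scores.

\begin{corollary}\label{cor:search}
Every search market has a deterministic truthful mechanism for utilities~\eqref{eq:utility} with ratio $4\cdot11466$. For separable CTRs the ratio is $11466$. The mechanism runs in polynomial time if the data are rational and the functions $v_i,c_i$ are explicitly given and piecewise linear.
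\end{corollary}

\begin{proof}
Let $f$ be a polymatroid rank function on a finite set of elements $\omega$. Suppose each element has an owner $i(\omega)$ and a weight $a_\omega\ge0$. By Edmonds' greedy theorem~\cite{Edmonds70}, the maximum of $\sum_\omega a_\omega\beta_{i(\omega)}z_\omega$ over points $z$ of the polymatroid is
\begin{equation}\label{eq:lovasz}
\int_0^\infty f\big(\{\omega:a_\omega\beta_{i(\omega)}>\lambda\}\big)\,d\lambda .
\end{equation}
The level sets for $\beta\vee\beta'$ and $\beta\wedge\beta'$ are the union and the intersection of those for $\beta$ and $\beta'$. Hence~\eqref{eq:lovasz} is submodular in $\beta$.

For separable CTRs, take elements $(i,q)$ with weights $a_{iq}$. Let
\[
f(S)=\sum_qN_q\sum_{j\le|S_q|}\alpha_{qj},
\]
where $S_q$ is the part of $S$ that belongs to query $q$, and missing slots have CTR $0$. Ranking the bidders by $a_{iq}\beta_i$ is optimal on every page, so $\Phi_X$ equals~\eqref{eq:lovasz}. Theorem~\ref{thm:main} applies.

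For arbitrary CTRs, round each positive $\alpha_{iqj}$ down to a power of two. Create an element $(i,q,\ell)$ of weight $2^{\ell-1}$ whenever bidder $i$ has rounded CTR $2^\ell$ in some slot of $q$. Join this element to all such slots. This defines a transversal matroid for each query. Let $f$ be the sum of their rank functions, weighted by $N_q$. Let $X'$ be the set of vectors $x$ with $x_i=\sum_{i(\omega)=i}a_\omega z_\omega$ for some $z$ in the polymatroid of $f$. By~\eqref{eq:lovasz}, bidders are substitutes in $X'$.

Given an independent set for a query, keep only the heaviest element of each bidder. This yields a matching of bidders to slots. It gives each bidder at least the total weight of her elements, so $X'\subseteq X$. Conversely, a matching yields an independent set in which each bidder keeps at least a quarter of her CTR, so $X\subseteq4X'$. Running Algorithm~\ref{alg:main} on $X'$ thus loses a further factor of at most $4$, by concavity.

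In both cases the market is a projection of a polynomial-size linear program. The demand curves can be computed in polynomial time from~\eqref{eq:demand}. The algorithm then solves $O(n\log n)$ linear programs. Their objectives consist of truncated or scaled demand curves, so the bit sizes stay polynomial. One more linear program and a decomposition into matchings produce the display schedule. \qed
\end{proof}

\section{Conclusion}\label{sec:con}

With divisible traffic and public CTRs, a platform does not need to know its advertisers' utility models within the class~\eqref{eq:utility}. One deterministic truthful mechanism obtains a constant fraction of the optimal liquid welfare across all queries. Its price lists have logarithmic length, which is optimal up to a constant factor.

Some loss is unavoidable, since budgets alone force a ratio of $4/3$~\cite{DP14}, but the gap to our constant is wide. Two other questions remain. The first is whether a deterministic constant ratio is possible in all convex, downward-closed markets, including those in which bidders are complements. The second is whether it is possible for many queries when page views cannot be divided.

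\end{document}
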